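\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{{\cal F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\bigcirc$}

\begin{document}

\title{Asymptotically Optimal Precision Functions\\
for Controlled Perturbation with\\
Semialgebraic Predicates and Static Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically Optimal Precision for Controlled Perturbation}
\maketitle

\begin{abstract}
A controlled perturbation algorithm moves its input slightly and at random, and then evaluates geometric predicates in floating-point arithmetic under the protection of guards. Its cost depends on the precision at which all guards are likely to succeed. Osbild's analysis tool box gives upper bounds on this precision. Its bound for polynomials can be too large by a factor equal to the degree.

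We determine the required precision asymptotically. Fix a bounded domain, the amount of perturbation, and finitely many statically guarded Lipschitz semialgebraic predicates whose zero sets have measure zero, for example non-zero polynomials. In the worst case over inputs of $n$ objects and algorithms that choose their evaluations from $N$ predicate instances, the least precision for success probability $p\ge\frac12$ is
\[
\Phi\Bigl(\log n,\log N,\log\tfrac1{1-p}\Bigr)
+O\Bigl(\log\log\tfrac{4n}{1-p}\Bigr).
\]
The function $\Phi$ is piecewise linear with rational coefficients. It is computable if the predicates are defined over the real algebraic numbers. For polynomials we also give an explicit bound that is sharp, up to the same error, among polynomials with a given leading monomial. Finally, we show that redrawing only the objects of a failed predicate needs fewer bits than restarting.
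\end{abstract}

\section{Introduction}

\subsection{Robust Geometry with Rounded Arithmetic}

Geometric algorithms branch on the signs of real-valued functions, and one wrong sign can destroy a computation. Exact arithmetic avoids this at the price of long numbers. \emph{Controlled perturbation}, introduced by Halperin and Shelton~\cite{HS98}, keeps the rounded arithmetic and changes the input instead. Each input object is moved randomly by at most $\delta$, and each sign is certified by a guard. If a guard fails, the algorithm starts again, possibly with a higher precision. Funke et al.~\cite{FKMS05} applied the scheme to Delaunay triangulations and pointed out its generality.

\emph{General analyses} are due to Mehlhorn, Osbild and Sagraloff~\cite{MOS11} and to Osbild~\cite{O12}. They bound the failure probability of one evaluation and add up these bounds. The tool box in~\cite{O12} culminates in the method of distributed probability (Theorem~9 there), which produces a sufficient precision for an entire algorithm. For $N$ evaluations of a polynomial on a fixed domain and success probability $p$, this method and Theorem~6 of that paper give
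\begin{equation}\label{old}
\beta^*\Bigl(\log N+\log\frac1{1-p}+\log\frac1\delta\Bigr)+O(1)
\end{equation}
bits. Here $\beta^*$ is the total degree of a lexicographically leading monomial. No lower bound is given.

Sharper results exist for \emph{particular predicates}. Devillers and Preparata~\cite{DP98,DP99} bound the probability that one random orientation or in-sphere determinant is small. Grimmett and Janson~\cite{GJ03} analyze the smallest triangle in a random point set. In \emph{smoothed analysis}, van der Hoog et al.~\cite{HMS19} and Erickson et al.~\cite{EHM21} bound the number of input bits that preserve the signs of predicates, again by adding up probabilities. We know of no earlier method that finds the correct leading term of the precision for general predicates.

\subsection{Our contribution}

We consider a fixed finite set of Lipschitz semialgebraic predicates on a bounded domain, with zero sets of measure zero. Lower bounds assume static guards and refer to the worst case over inputs and algorithms.

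\emph{We determine the optimal precision function up to a doubly logarithmic term.} Let the algorithm choose its evaluations from $N$ predicate instances on $n$ objects. For fixed $\delta$ and $p\ge\frac12$, the necessary and sufficient precision is $\Phi(\log n,\log N,\log\frac1{1-p})+O(\log\log\frac{4n}{1-p})$, where $\Phi$ is piecewise linear with rational coefficients (Theorem~\ref{main}). For predicates defined over the real algebraic numbers, an algorithm computes $\Phi$, so no bounding function has to be found by hand. The error term cannot be improved in general.

\emph{We show that adding up failure probabilities can give the wrong leading term.} Consider $x_1^2-x_2^3$ on all pairs of $n$ numbers, with $p$ and $\delta$ fixed. The leading term of Formula~(\ref{old}) is $4\log n$. Exact knowledge of the failure probability of one evaluation lowers it to $\frac{12}5\log n$. The true leading term is $\frac73\log n$.

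\emph{We sharpen the bound for polynomials.} Theorem~\ref{poly} replaces Formula~(\ref{old}) by an explicit bound that is uniform in $\delta$. For each leading monomial there is a polynomial that attains it up to the doubly logarithmic term.

\emph{We correct the count of evaluations.} The method of distributed probability fails if $N$ is read as the number of evaluations in one run. Merge sort is a counterexample. We count all instances that may be evaluated.

\emph{We pass the lower bound by changing the perturbation policy.} Let the predicates have at most $k$ arguments, let all instances be allowed, and fix $p$ and $\delta$. If only the objects of a failed instance are redrawn, then $n$ runs suffice at $(1-\frac1k+o(1))$ times the precision above (Theorem~\ref{local}).

Two ideas in the proofs come from elsewhere. The removal of heavy sections in Section~\ref{sec-peel} is due to Lata{\l}a and Zinn~\cite{LZ00}, who used it for $U$-statistics. The passage from semialgebraic to piecewise linear functions is the usual dominant-monomial argument of tropical geometry; see Alessandrini~\cite{A13}. The two do not combine directly. The removal repeatedly compares volumes with thresholds, and volumes of semialgebraic families involve logarithms~\cite{CLR00}. We show that the removal still works with a semialgebraic substitute for the volume, and that its outcome can be inverted into a precision function.

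\subsection{Content}

Section~\ref{sec-model} fixes the model, and Section~\ref{sec-def} defines the optimal precision and the cost of a cover. Section~\ref{sec-real} relates this cost to the floating-point failure probability. Section~\ref{sec-func} contains the analysis of functions. The analysis of algorithms, with the main theorem and examples, follows in Section~\ref{sec-algo}. Section~\ref{sec-policy} treats local redrawing. The appendix lists the identifiers.

\section{Controlled Perturbation Algorithms}\label{sec-model}

We use the model of~\cite{O12}, except that the coordinates of a geometric object are kept together. Logarithms have base~2. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the domain, the predicates and the guards.

\subsection{Arithmetic and Perturbation}

Fix $D\ge1$ and a power of two $M\ge1$. An \emph{object} is a point of $X:=[-M,M]^D$. For $D=1$ the input is a plain sequence of numbers. The perturbation parameter $\delta\le M/2$ is a power of two, and $\Delta:=M/\delta$. An \emph{input} consists of $n$ objects in $[-M+\delta,M-\delta]^D$.

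At precision $L$, each rounding has relative error at most $2^{-L-1}$. We assume that the exponent is long enough to exclude range errors. The grid unit is $\tau:=M2^{-L-1}$. The perturbation replaces each coordinate, independently, by a uniformly chosen multiple of $\tau$ at distance at most $\delta$. The \emph{cell} of a grid point $y\in X^k$ is the set of $x\in X^k$ with $\|x-y\|_\infty\le\tau/2$.

\subsection{Predicates and Guards}

\begin{definition}[admissible]
A function $f:X^k\to\R$ is an \emph{admissible predicate} of arity $k$ if it is semialgebraic and Lipschitz, and its zero set is non-empty and has measure zero. We write $m:=Dk$ and $S_\eps:=\{x\in X^k:|f(x)|\le\eps\}$.
\end{definition}

A guard either certifies the computed sign of $f$ or fails.

\begin{definition}[static guard]
A guard for $f$ is \emph{static} if there are constants $c_1,c_2>0$ and an integer $C_0\ge0$ such that
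\begin{equation}\label{guard}
|f(x)|\le c_12^{-L}\quad\Rightarrow\quad
\text{the guard fails at $y$}\quad\Rightarrow\quad
|f(x)|\le c_22^{-L}
\end{equation}
for all $L\ge C_0$, all grid points $y$ and all $x$ in the cell of $y$.
\end{definition}

We only consider precisions $L\ge L_0:=\log\Delta+C_0$, so $\tau$ divides $\delta$. A continuous predicate without zeros never fails once $C_0$ is large enough, and can be ignored.

The standard guard for polynomials is static. Let $f$ have degree $d$ and $T$ terms, with coefficients bounded by $a$ in absolute value. Evaluate the terms and add them in a balanced tree. Put $r:=d+1+\lceil\log T\rceil$ and $s:=TaM^d$. The error bound in the proof of~\cite[Corollary~4]{O12} is $B:=rs2^{-L}$.

\begin{lemma}
The guard that fails if and only if the computed value has absolute value at most $B$ is static.
\end{lemma}
\begin{proof}
Each term undergoes at most $r$ roundings. So the error is at most $((1+2^{-L-1})^r-1)s\le\frac58B$ for large $L$. If $x$ lies in the cell of $y$, then $|f(x)-f(y)|\le(ds/M)(\tau/2)\le\frac14B$. Hence $|f(x)|\le\frac18B$ forces a failure, and a failure implies $|f(x)|\le2B$.
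\qed
\end{proof}

From now on $\FF$ is a finite non-empty set of admissible predicates with static guards. An \emph{instance} is a predicate together with a tuple of distinct object indices. A run of a guarded algorithm fails as soon as the guard of an evaluated instance fails.

\section{Fundamental Quantities and Definitions}\label{sec-def}

Two issues arise when the failure probability is distributed among evaluations. The first determines what we have to count. The second leads to the central quantity of our analysis.

\subsection*{Issue 1: The evaluated instances depend on the perturbation}

Consider merge sort with $f=x_1-x_2$ on $n$ equal numbers, with $\delta$ fixed. A run makes $O(n\log n)$ evaluations. With this count, \cite[Theorem~9]{O12} promises success probability $\frac12$ at $L=\log(n\log n)+O(1)$. At that precision a perturbed number has $O(n\log n)$ possible values. So two numbers coincide with probability $1-\exp(-\Omega(n/\log n))$. Merge sort compares any two numbers that are adjacent in its output, and hence it fails. Erickson et al.~\cite[Section~3]{EHM21} describe the same pitfall in smoothed analysis.

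\begin{definition}[optimal precision]
A \emph{catalogue} is a set of instances that is fixed before the perturbation is drawn. Let $F(n,N,L)$ be the largest probability that some instance of the catalogue fails, over all inputs of $n$ objects and all catalogues of at most $N$ instances. The \emph{optimal precision} $L^*(n,N,p)$ is the least $L\ge L_0$ such that $F(n,N,L')\le1-p$ for all $L'\ge L$.
\end{definition}

Thus $F$ bounds the failure probability of every algorithm that chooses its evaluations, adaptively or not, from a catalogue of size $N$. It is attained by an algorithm that evaluates a whole catalogue. If all arities are at most $k$, then $N=|\FF|n^k$ accommodates every algorithm. We write $F_f$ in the case $\FF=\{f\}$.

\subsection*{Issue 2: Many instances may fail for the same reason}

Let $f=x_1^bx_2\cdots x_k$ and $D=1$, and fix $\delta$. On a fine enough grid, all $n$ perturbed numbers have absolute value at least $c/n$ with probability at least $\frac12$. So $(b+k-1)\log n+O(1)$ bits suffice. On the zero input, however, one instance fails with probability at least $c2^{-L/b}$. A sum over all instances therefore demands $bk\log n-O(1)$ bits. It charges one badly placed number about $n^{k-1}$ times. We will instead charge a failure to the arguments that cause it.

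Let $\mu$ be the uniform probability measure on $[-M,M]$ and on all its powers. Put $[k]:=\{1,\dots,k\}$. For $I\subseteq J\subseteq[k]$, $S\subseteq X^J$ and $x\in X^I$, let $S_x\subseteq X^{J\setminus I}$ be the section of $S$ over $x$. For $I=J$ we read $\mu(S_x)$ as the indicator of $x\in S$.

\begin{definition}[cover cost]
For real $n,N\ge1$ and $\emptyset\ne I\subseteq[k]$, put $\kappa_I:=n^{|I|}$ if $I\ne[k]$, and $\kappa_{[k]}:=\min\{N,n^k\}$. A \emph{cover} of $S\subseteq X^k$ is a family of Borel sets $B_I\subseteq X^I$ such that every point of $S$ projects into some $B_I$. Its \emph{cost} is $\sum_I\kappa_I\mu(B_I)$. The infimum of these costs is $W(S)$, and $W_f(n,N,\eps):=W(S_\eps)$.
\end{definition}

The function $W_f$ is non-decreasing in each argument. For $a,b\ge1$ the definition gives
\begin{equation}\label{basic}
\mu(S_\eps)\le W_f(n,N,\eps)\le N\mu(S_\eps),\qquad
W_f(an,bN,\eps)\le a^kb\,W_f(n,N,\eps).
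\end{equation}
If $S'\subseteq S$ has positive measure, every cover of $S$ satisfies $\mu(S')\le\sum_I\mu(B_I)\sup_{x\in X^I}\mu(S'_x)$. Consequently
\begin{equation}\label{spread}
W(S)\;\ge\;\min_I\frac{\kappa_I\,\mu(S')}{\sup_{x\in X^I}\mu(S'_x)}.
\end{equation}

\section{Justification of the Cover Cost}\label{sec-real}

We show that the cover cost describes the failure probability. Section~\ref{sec-peel} deals with random points in real space, and Section~\ref{sec-grid} transfers the result to the grid.

\subsection{Removing Heavy Sections}\label{sec-peel}

The next two lemmas adapt Corollary~1 and Theorem~3 of~\cite{LZ00}. We give proofs because we also need a random selection of tuples and inexact volumes. In this subsection $\mu$ may be any Borel probability measure on $X$, extended to powers of $X$ as a product.

Fix a real $n\ge1$. Let $\emptyset\ne J\subseteq[k]$ and $0<\rho\le1$. For each $j\in J$ draw a group of $\lceil n\rceil$ points, all independently from $\mu$. Keep each tuple with one point per group independently with probability $\rho$. For a Borel set $S\subseteq X^J$, let $H_\rho(S)$ be the probability that a kept tuple lies in $S$.

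\begin{lemma}\label{section}
Let $\Lambda\ge1$. If $\rho n^{|J\setminus I|}\mu(S_x)\le\Lambda$ for all $\emptyset\ne I\subsetneq J$ and $x\in X^I$, then
\[
H_\rho(S)\ge\frac{\min\{1,\rho n^{|J|}\mu(S)\}}{4^k\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $Z$ count the kept tuples in $S$, so $\Ex Z\ge\rho n^{|J|}\mu(S)$. Classify the pairs of tuples in $\Ex Z^2$ by the set $I$ of positions in which they use the same draw. The class $I=\emptyset$ contributes at most $(\Ex Z)^2$, and $I=J$ contributes $\Ex Z$. Conditioning on the first tuple shows that each other class contributes at most $2^k\Lambda\,\Ex Z$. By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge\Ex Z/(\Ex Z+(4^k-1)\Lambda)$. This implies the claim.
\qed
\end{proof}

Let $\mu^-$ be an estimate of $\mu$. The procedure $\mathrm{Peel}(S,J,\rho)$ starts with $T:=S$ and visits the sets $\emptyset\ne I\subsetneq J$ in a fixed order of non-increasing size. At $I$ it forms
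\[
A_I:=\{x\in X^I:\rho n^{|J\setminus I|}\mu^-(T_x)>1\},
\]
deletes from $T$ all points that project into $A_I$, and calls $\mathrm{Peel}(A_I,I,1)$. At the end it outputs the remaining set $T$ as a \emph{piece} of weight $\rho n^{|J|}$.

Start with $J=[k]$ and $\rho=\min\{1,N/n^k\}$. Then a piece in $X^I$ has weight $\kappa_I$, and the number of pieces depends only on $k$. Let $P$ be the sum of weight times $\mu$-measure over all pieces.

\begin{lemma}\label{peel}
Let $\Lambda\ge1$. Suppose that all sets $A_I$ are Borel and that
\[
\mu^-(A)\le\mu(A)\le\Lambda\max\{\mu^-(A),n^{-k}\}
\]
for every section $A$ that the procedure inspects. Then
\[
W(S)\le P,\qquad \min\{1,P\}\le C\Lambda^kH_\rho(S),\qquad H_\rho(S)\le2^kW(S),
\]
where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
By induction on $|J|$, every point of $S$ projects into a piece. This gives the first inequality. The third is the union bound, applied to an arbitrary cover.

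For the second, we show by induction on $|J|$ that each piece $B$ of weight $\kappa$ produced by $\mathrm{Peel}(S,J,\rho)$ satisfies
\[
H_\rho(S)\ge(4^k\Lambda)^{-|J|}\min\{1,\kappa\mu(B)\}.
\]
After the visit of $I$ we have $\rho n^{|J\setminus I|}\mu(T_x)\le\Lambda$ for all $x\in X^I$, and later deletions preserve this. So Lemma~\ref{section} proves the claim for the final set $T$.

When $I$ is visited, all sets strictly between $I$ and $J$ have already been visited. At that moment Lemma~\ref{section} applies to each section $T_x$ with $x\in A_I$, and gives $H_\rho(T_x)\ge1/(4^k\Lambda)$. Expose the groups in $I$ and select the first tuple in $A_I$, if there is one. The other groups and all decisions to keep tuples are independent of this selection. Hence $H_\rho(S)\ge H_1(A_I)/(4^k\Lambda)$, and the induction hypothesis for $A_I$ proves the claim. Summing over the pieces finishes the proof.
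\qed
\end{proof}

\subsection{The Failure Probability on the Grid}\label{sec-grid}

For the analysis only, we replace each perturbed object by an independent uniform point of its cell and call it \emph{smoothed}. The smoothed coordinates are independent. Each has Lebesgue density at most $1/\delta$, since there are at least $2\delta/\tau$ choices and a cell has length at least $\tau/2$. So a smoothed object has density at most $(2\Delta)^D$ with respect to $\mu$.

If an input coordinate is a multiple of $\delta$, there are at most $3\delta/\tau$ choices and their cells cover its $\delta$-neighborhood. The density on that neighborhood is then at least $1/(3\delta)$.

\begin{theorem}[failure probability]\label{fail}
For $f\in\FF$ of arity $k$ and integers $n\ge k$, $N\ge1$, $L\ge L_0$,
\[
c\min\{1,W_f(n,N,c_12^{-L})\}\le F_f(n,N,L)\le(2\Delta)^m\,W_f(n,N,c_22^{-L}).
\]
If $f$ is a homogeneous polynomial of degree $d$, the lower bound also holds with $c_12^{-L}\Delta^d$ in place of $c_12^{-L}$.
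\end{theorem}
\begin{proof}
Part 1 (upper bound). Take a cover of $S_{c_22^{-L}}$. If an instance fails, then by Formula~(\ref{guard}) its smoothed tuple projects into some $B_I$. The catalogue has at most $\kappa_I$ different $I$-subtuples. Each lies in $B_I$ with probability at most $(2\Delta)^m\mu(B_I)$.

Part 2 (lower bound). Form $k$ groups of $n':=\lfloor n/k\rfloor$ objects. Choose every input coordinate independently and uniformly among the odd multiples of $\delta$ in $[-M,M]$. The smoothed objects are then independent with a common law $\mu'\ge(2/3)^D\mu$. Keep each tuple with one object per group with probability $\rho:=\min\{1,N/n'^k\}$.

Apply Lemma~\ref{peel} to $\mu'$, with exact volumes and $\Lambda=1$. By Formula~(\ref{guard}), a kept instance fails with probability at least $c\min\{1,W_f(n',N,c_12^{-L})\}$. On the other hand, $Y$ kept instances can be split into $\lceil Y/N\rceil$ catalogues. So this probability is at most $\Ex\lceil Y/N\rceil\,F_f\le2F_f$. Since $n\le2kn'$, Formula~(\ref{basic}) gives the claim.

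Part 3 (homogeneous case). Repeat Part~2 with all input objects at the origin. Now $\mu'$ dominates $(2/3)^D$ times the uniform measure on $X/\Delta$. If we restrict a cover of $S_\eps$ to objects in $X/\Delta$ and scale it by $\Delta$, we obtain a cover of $S_{\eps\Delta^d}$.
\qed
\end{proof}

\section{The Analysis of Functions}\label{sec-func}

We now determine the cover cost of one predicate on a logarithmic scale. We use the following standard facts~\cite{BPR06}.
\begin{enumerate}
\item Sets defined by first-order formulas over the real field are semialgebraic. Quantifiers can be eliminated effectively if the coefficients are real algebraic.
\item In a semialgebraic family of subsets of $\R$, each member is a union of a bounded number of points and open intervals.
\item A semialgebraic function $g$ satisfies a non-zero polynomial equation $Q(s,g(s))=0$ and is continuous outside the zero set of a non-zero polynomial $R$. A cylindrical algebraic decomposition yields $Q$ and $R$.
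\item A semialgebraic function of $\eps>0$ that tends to $0$ with $\eps$ is $O(\eps^c)$ for some $c>0$.
\end{enumerate}
We call a function on $\R_{\ge0}^3$ \emph{piecewise linear} if it is continuous and finitely many rational polyhedral cones cover its domain, on each of which it is a linear form with rational coefficients. Such a function is Lipschitz and positively homogeneous.

\subsection{A Semialgebraic Substitute for the Volume}

For a semialgebraic set $A\subseteq[-M,M]^j$ we define $\mu^-(A)$ recursively. For $j=0$ it equals $\mu(A)\in\{0,1\}$. Otherwise
\[
\mu^-(A):=\sup_U\;\mu(U)\inf_{z\in U}\mu^-(A_z),
\]
where $U$ ranges over the non-empty open subintervals of $[-M,M]$ and $A_z$ is the section at first coordinate $z$.

\begin{lemma}\label{gauge}
Let $(A_t)$ be a semialgebraic family of subsets of $[-M,M]^j$. Then $t\mapsto\mu^-(A_t)$ is semialgebraic. There is a constant $C$, depending on the family, such that for all $t$ and $0<\theta\le\frac12$,
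\[
\mu^-(A_t)\le\mu(A_t)\le C\log^j(1/\theta)\,\bigl(\mu^-(A_t)+\theta\bigr).
\]
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. By induction, $h_t(z):=\mu^-((A_t)_z)\in[0,1]$ is semialgebraic in $(t,z)$. So $\mu^-(A_t)$ is semialgebraic by Fact~1. Also $\mu^-(A_t)\le\int h_t\,d\mu\le\mu(A_t)$.

By Fact~2, each set $\{h_t>y\}$ consists of at most $C$ points and open intervals. Each interval has measure at most $\mu^-(A_t)/y$. Therefore
\[
\int h_t\,d\mu\le\theta+\int_\theta^1\frac{C\mu^-(A_t)}{y}\,dy
\le\theta+C\mu^-(A_t)\log(1/\theta).
\]
The induction hypothesis gives $\mu(A_t)\le C\log^{j-1}(1/\theta)\,(\int h_t\,d\mu+\theta)$, and the claim follows.
\qed
\end{proof}

As a first consequence, an admissible predicate satisfies
\begin{equation}\label{vol}
c\eps^m\le\mu(S_\eps)\le C\eps^{c}\qquad(0<\eps\le1).
\end{equation}
The left inequality holds because $f$ is Lipschitz and has a zero. For the right one, note that $\mu^-(S_\eps)\le\mu(S_\eps)\to0$. Now apply Fact~4 and Lemma~\ref{gauge} with $\theta=\eps/2$.

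\subsection{The Exponent of the Cover Cost}

For $\xi=(u,v,\ell)\in\R_{\ge0}^3$ put $2^\xi:=(2^u,2^v,2^\ell)$ and
\[
\omega(\xi):=-\log\min\{1,W_f(2^u,2^v,2^{-\ell})\}.
\]
By Formulas~(\ref{basic}) and~(\ref{vol}), $\omega$ is non-increasing and uniformly Lipschitz in $u$ and $v$, and
\begin{equation}\label{omega}
\max\{0,c\ell-v-C\}\le\omega(u,v,\ell)\le m\ell+C.
\end{equation}

\begin{theorem}[exponent]\label{expo}
For every admissible $f$ there is a piecewise linear function $\Psi$ with
\[
|\omega(\xi)-\Psi(\xi)|\le C\log(2+|\xi|)\qquad\text{for all }\xi\in\R_{\ge0}^3.
\]
If $f$ is defined over the real algebraic numbers, $\Psi$ can be computed from $D$, $M$ and a formula for $f$.
\end{theorem}
\begin{proof}
Part 1 (semialgebraic approximation). Let $(n,N,1/\eps)=2^\xi$. Run Peel on $S_\eps$ with the estimate $\mu^-$ just defined. The procedure has a bounded number of steps. By Lemma~\ref{gauge}, all its sets and their sections form finitely many semialgebraic families in the parameters $n,N,\eps$ and the base point of the section. With $\theta=n^{-k}/2$, that lemma shows that Lemma~\ref{peel} applies with $\Lambda=C\log^m(2n)$. Hence
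\[
\min\{1,W_f\}\le\min\{1,P\}\le C\Lambda^k\min\{1,W_f\}.
\]
Define $P^-$ like $P$, but measure the pieces by $\mu^-$. It is a semialgebraic function of $(n,N,1/\eps)$. For every $\theta\le\frac12$,
\[
P^-\le P\le C\log^m(1/\theta)\,(P^-+n^k\theta).
\]
We know that $P\ge W_f\ge c\eps^m$, and $\theta\log^m(1/\theta)\le C\sqrt\theta$. Choose $\theta:=c'(\eps^mn^{-k})^2$ with a small constant $c'$. Then the summand with $n^k\theta$ is at most $P/2$, and so $P\le C(1+u+\ell)^mP^-$. Thus $g:=1/\min\{1,P^-\}$ is a positive semialgebraic function on $[1,\infty)^3$, and
\[
|\omega(\xi)-\log g(2^\xi)|\le C\log(2+|\xi|).
\]

Part 2 (linear forms). Take $Q$ and $R$ for $g$ from Fact~3. For two monomials $s^\alpha y^j$ and $s^{\alpha'}y^{j'}$ of $Q$ with $j\ne j'$, call the form $\langle\alpha-\alpha',\xi\rangle/(j'-j)$ a \emph{candidate}. The \emph{walls} are the coordinate planes, the planes $\langle\alpha-\alpha',\xi\rangle=0$ for distinct $s$-exponents of $Q$ or $R$, and the planes on which two different candidates agree. They divide the open octant into finitely many open \emph{chambers}. The \emph{core} of a chamber consists of its points at distance more than $T$ from all walls, where $T$ is a large constant. Cores are convex.

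If a sum of non-zero terms vanishes, its two terms of largest absolute value have a bounded ratio. On a core, this is impossible for two terms of $R(2^\xi)$. It is also impossible for two terms of $Q(2^\xi,g(2^\xi))$ with the same power of $y$. So on a core, $\log g(2^\xi)$ is continuous and lies within a constant $C'$ of some candidate, where $C'$ does not depend on $T$. For large $T$, different candidates differ by more than $2C'$ on all cores. By connectedness, a single candidate $\psi_K$ serves the whole core of a chamber $K$.

Part 3 (continuity). For $\xi\in K$ the point $\lambda\xi$ lies in the core for all large $\lambda$. Hence $\omega(\lambda\xi)/\lambda\to\psi_K(\xi)$. The functions $\omega(\lambda\,\cdot)/\lambda$ are uniformly Lipschitz in $(u,v)$, and the chambers are dense in every slice of the octant with constant $\ell>0$. Therefore
\[
\Psi(\xi):=\lim_{\lambda\to\infty}\omega(\lambda\xi)/\lambda
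\]
exists for $\ell>0$ and is Lipschitz in $(u,v)$. It is continuous there because $\Psi(u,v,\ell)=\ell\,\Psi(u/\ell,v/\ell,1)$. By Formula~(\ref{omega}), the limit is $0$ for $\ell=0$, and $0\le\Psi\le m\ell$. So $\Psi$ is continuous on the closed octant and equals $\psi_K$ on the closure of $K$.

Part 4 (error bound). On the cores the bound follows from Parts~1 and~2. For $\ell\le T$, both $\omega$ and $\Psi$ are bounded. Now let $\ell>T$. Fix a direction $(e_1,e_2,0)$ with $e_1,e_2>0$ that lies in no wall except $\ell=0$. The ray from $\xi$ in this direction stays within distance $T$ of each other wall for a bounded length only. So it meets a core at a bounded distance from $\xi$. Along the way, $\omega$ and $\Psi$ change by $O(1)$.

Part 5 (computation). Facts~1 and~3 give $g$, $Q$, $R$ and the chambers effectively. Choose an integer point $\xi$ in a chamber $K$. The candidates have different values at $\xi$. So $\psi_K$ is the only candidate $\psi$ for which $g(t^{\xi_1},t^{\xi_2},t^{\xi_3})/t^{\psi(\xi)}$ stays between two positive constants for large $t$. This is a first-order statement and can be decided.
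\qed
\end{proof}

\section{The Analysis of Algorithms}\label{sec-algo}

We invert the exponent to obtain the precision function, and then apply the result to polynomials and to specific predicates. Throughout we abbreviate
\[
u:=\log n,\qquad v:=\log N,\qquad w:=\log\frac1{1-p},\qquad E:=\log(2+u+w).
\]

\subsection{The Method of Cheapest Covers}

The following is our main theorem. Table~\ref{steps} summarizes the construction of its function $\Phi$.

\begin{table}[h]
\centerline{\fbox{\begin{minipage}{0.9\columnwidth}\medskip
Step 1: cover $S_\eps$ by removing heavy sections (define $g$)\\
Step 2: pass to the logarithmic scale (define $\Psi$)\\
Step 3: solve for the precision (define $\Phi_f$)\\
Step 4: take the maximum over the predicates (define $\Phi$)\medskip
\end{minipage}}}
\caption{The steps of the method of cheapest covers.}\label{steps}
\end{table}

\begin{theorem}[optimal precision]\label{main}
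Let $\FF$ be a finite non-empty set of admissible predicates of arity at most $k$ with static guards. There is a piecewise linear function $\Phi$, independent of $\delta$ and of the guards, such that the following holds for all $n\ge k$, $N\ge1$, $p\in[\frac12,1)$ and all powers of two $\delta\le M/2$.
\begin{enumerate}
\item[(a)] $\Phi(u,v,w)-CE\;\le\;L^*(n,N,p)\;\le\;\Phi(u,v,w)+C(E+\log\Delta)$.
\item[(b)] If $b\ge C\log(3+u)$ and $L_0\le L\le\Phi(u,v,0)-b$, then
\[
1-F(n,N,L)\le\exp(-2^{cb}).
\]
\item[(c)] If $\FF$ consists of one homogeneous polynomial of degree $d$, then
\[
L^*(n,N,p)\ge\Phi(u,v,w)+d\log\Delta-CE.
\]
\end{enumerate}
If the predicates are defined over the real algebraic numbers, $\Phi$ can be computed from them and from $D$ and $M$.
\end{theorem}
\begin{proof}
In Parts~1--5 we treat a single predicate $f$ of arity $k$.

Part 1 (define $\Phi_f$). On a chamber we have $\Psi=-a_1u-a_2v+a_3\ell$, with $a_1,a_2\ge0$ by monotonicity. Since $\Psi\ge0$, either $a_3>0$ or $\Psi$ vanishes on the chamber. Let $c_0$ be the least positive $a_3$. As a function of $\ell$, the exponent $\Psi$ starts at $0$, is non-decreasing, and has slope at least $c_0$ wherever it is positive. Moreover $\Psi\ge c\ell-v$ by Formula~(\ref{omega}). So we may define
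\[
\Phi_f(u,v,w):=\max\{\ell\ge0:\Psi(u,v,\ell)\le w\}
\]
for all $u,v,w\ge0$. For $a\ge0$ we have
\begin{equation}\label{inv}
\Psi(u,v,\Phi_f)=w,\qquad
\Psi(u,v,\Phi_f+a)\ge w+c_0a,\qquad
\Phi_f\le C(v+w).
\end{equation}
The function $\Phi_f$ is non-decreasing in each argument. It is Lipschitz by Formula~(\ref{inv}), since $\Psi$ is Lipschitz. Its graph has a first-order definition by homogeneous rational linear inequalities. Eliminating the quantifiers shows that $\Phi_f$ is piecewise linear and computable from $\Psi$.

Neither $F_f$ nor $\Phi_f$ changes when $N$ is replaced by $\min\{N,n^k\}$. So we assume $v\le ku$.

Part 2 (upper bound). Let $\ell=\Phi_f(u,v,w)+a$ with $a\ge0$. By Theorem~\ref{expo} and Formula~(\ref{inv}),
\begin{equation}\label{upper}
\omega(u,v,\ell)\ge w+c_0a-C\log(2+u+w+a)\ge w+\frac{c_0a}2-CE.
\end{equation}
For all $a\ge C(E+\log\Delta)$, this exceeds $w+m\log(2\Delta)$. Theorem~\ref{fail}, with $2^{-\ell}=c_22^{-L}$, then gives $F_f\le2^{-w}=1-p$.

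Part 3 (lower bound for large $w$). Let $k\le n'\le n$, $1\le N'\le N$ and $0\le w'\le w$. Theorems~\ref{fail} and~\ref{expo}, Formula~(\ref{inv}) and the monotonicity of $W_f$ in $\eps$ give a constant $C_1$ with
\begin{equation}\label{lower}
L_0\le L\le\Phi_f(\log n',\log N',w')+\log c_1
\;\Rightarrow\;
F_f(n',N',L)\ge2^{-w'-C_1E}.
\end{equation}
Suppose that $w\ge C_1E+1$. Take $n'=n$, $N'=N$, $w'=w-C_1E-1$ and $L=\lfloor\Phi_f(u,v,w')+\log c_1\rfloor$. Either $L<L_0$, or the failure probability at $L$ exceeds $1-p$. In both cases $L^*>L\ge\Phi_f(u,v,w)-CE$.

Part 4 (statement (b), and small $w$). Under the assumptions of (b), we have $b\le\Phi_f(u,v,0)\le Cv\le Cku$. Put $a:=\lfloor c'b\rfloor$. If $c'$ is small and the constant in the assumption on $b$ is large, then $a\ge1+\log k$, $2a\le\min\{u,v\}$ and
\[
\Phi_f(u-a-1,v-a-1,0)+\log c_1\ge\Phi_f(u,v,0)-b.
\]
Form $2^a$ disjoint groups of $\lfloor n/2^a\rfloor\ge k$ objects. Give each group a worst-case input and a worst-case catalogue of at most $\lfloor N/2^a\rfloor$ instances. The groups fail independently. By Formula~(\ref{lower}), used with $w=1$ and $w'=0$, each fails with probability at least $(3+u)^{-C_1}$. Therefore
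\[
1-F_f(n,N,L)\le\exp\bigl(-2^a(3+u)^{-C_1}\bigr)\le\exp(-2^{c'b/2}).
\]
This proves (b). The last bound is less than $\frac12$, so $L^*\ge\Phi_f(u,v,0)-CE$. If $w<C_1E+1$, then $\Phi_f(u,v,w)\le\Phi_f(u,v,0)+CE$. This completes the proof of (a).

Part 5 (homogeneous case). By the last statement of Theorem~\ref{fail}, Formula~(\ref{lower}) remains true when $d\log\Delta$ is added to the upper limit on $L$. Part~3 then gives (c) for $w\ge C_1E+1$. For smaller $w$, the construction in Part~4 gives (c), provided that $\Phi_f(u,v,0)\ge b$ for the least permitted $b$.

In the remaining case $\Phi_f(u,v,w)=O(E)$. Place all objects at the origin. Then $|f|\le C\Delta^{-d}$ after every perturbation, so $L^*\ge d\log\Delta-C$ by Formula~(\ref{guard}).

Part 6 (several predicates). Put $\Phi:=\max_f\Phi_f$. We have $\max_fF_f\le F\le\sum_fF_f$. So the lower bounds carry over. The upper bound follows from Part~2 with $w+\log|\FF|$ in place of $w$.
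\qed
\end{proof}

\begin{remark}
We comment on the scope of the theorem.

1. The term $E$ is needed. Let $D=2$, $k=1$ and $f=z_1z_2$, and fix $\delta$. Then $\mu(S_\eps)=\Theta(\eps\log(2/\eps))$. Theorem~\ref{fail} gives $F(1,1,L)=\Theta(L2^{-L})$, and so $L^*(1,1,p)=w+\log w+O(1)$.

2. All upper bounds use only the second implication in Formula~(\ref{guard}). They therefore hold for the dynamic guards of~\cite{O12} as well. They also cover rational functions guarded as in that paper: put the numerator and the denominator into $\FF$ and double $N$.

3. A particular algorithm may need less than the worst case. The theorem does not determine the coefficient of $\log\Delta$ for a general predicate. We make no claim about the efficiency of computing $\Phi$.
\done
\end{remark}

\subsection{Example: Multivariate Polynomials}

Let $f$ be an admissible polynomial. List its $m$ scalar variables in any order $z_1,\dots,z_m$. Put $f_m:=f$. For $i=m,\dots,1$, let $\beta_i$ be the degree of $f_i$ in $z_i$, and let $f_{i-1}$ be the coefficient of $z_i^{\beta_i}$ in $f_i$. Then $f_0$ is a non-zero constant and $z^\beta$ is the lexicographically \emph{leading monomial}, as in~\cite{O12}. Put $\beta^*:=\sum_i\beta_i$ and $\hat\beta:=\max_i\beta_i$.

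Number the $k$ objects by their first occurrence in the list. Let $r_j$ be the index of the first variable of object $j$, and let $r_{k+1}:=m+1$. We define
\[
b_j:=\max_{i\ge r_j}\beta_i,\qquad b_{k+1}:=0,\qquad t_j:=\min\{ju,v\},
\]
\[
\Phi_\beta(u,v,w):=\hat\beta w+\sum_{j=1}^k(b_j-b_{j+1})\,t_j.
\]
We always have $\Phi_\beta\le\hat\beta(v+w)$, whereas Formula~(\ref{old}) has $\beta^*(v+w)$. For $N\ge n^k$ we have $\Phi_\beta=(b_1+\dots+b_k)u+\hat\beta w$. For a single evaluation, estimates in terms of individual degrees are classical; compare~\cite{ACK04}. The further gain comes from treating the subtuples separately.

\begin{theorem}[polynomials]\label{poly}
Let $\FF$ consist of one admissible polynomial with leading monomial $z^\beta$ and a static guard. For the parameters of Theorem~\ref{main},
\[
L^*(n,N,p)\le\Phi_\beta(u,v,w)+\beta^*\log\Delta+CE.
\]
For every order of the variables and every $\beta\ne0$, there is such a polynomial with
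\[
L^*(n,N,p)\ge\Phi_\beta(u,v,w)+\beta^*\log\Delta-CE.
\]
\end{theorem}
\begin{proof}
Part 1 (one instance). Evaluate the $f_i$ at a smoothed tuple. Almost surely none of them vanishes. Let $s_i\ge0$ be least with
\[
|f_i/f_{i-1}|\ge\bigl(2^{-s_i}\delta/(2\hat\beta)\bigr)^{\beta_i}.
\]
Given $z_1,\dots,z_{i-1}$, the quotient is a monic polynomial of degree $\beta_i$ in $z_i$. Its absolute value is less than $r^{\beta_i}$ only within distance $r$ of the real part of a root. Since $z_i$ has density at most $1/\delta$, we get $\Pr[s_i>s\mid z_1,\dots,z_{i-1}]\le2^{-s}$.

So the conditional expectation of $2^{\theta s_i}$ is at most $1/(1-\theta)$ for $0\le\theta<1$. Put $\Sigma_j:=\sum_{i<r_{j+1}}s_i$, with $\Sigma_0=0$. Markov's inequality with $\theta=1-1/t$ gives
\[
\Pr[\Sigma_j\ge t]\le2t^m2^{-t}\qquad(t\ge1).
\]

Part 2 (all instances). The sum $\Sigma_j$ depends only on the first $j$ objects of the instance. The catalogue has at most $2^{t_j}$ such subtuples. Hence, with probability at least $1-2^{-w}$, every instance satisfies $\Sigma_j\le t_j+w+CE$ for all $j$. The $b_j$ are non-increasing and $b_1=\hat\beta$, so in this event
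\[
\sum_i\beta_is_i\le\sum_jb_j(\Sigma_j-\Sigma_{j-1})
=\sum_j(b_j-b_{j+1})\Sigma_j\le\Phi_\beta+CE.
\]
Multiplying the quotients gives $\log|f|\ge-\Phi_\beta-\beta^*\log\Delta-CE$. The upper bound follows from Formula~(\ref{guard}).

Part 3 (sharpness). Let $j_1<\dots<j_h$ be the indices with $b_j>b_{j+1}$, and let $j_0:=0$. For $1\le a\le h$, choose $i_a\in[r_{j_a},r_{j_a+1})$ with $\beta_{i_a}=b_{j_a}$. Put
\[
Z_a:=\{i_a\}\cup\{r_j:j_{a-1}<j\le j_a\},\qquad
\sigma_a:=\sum_{i\in Z_a}z_i.
\]
The sets $Z_a$ are disjoint, and $i_a=\max Z_a$. Let $f$ arise from $z^\beta$ by replacing each $z_{i_a}$ with $\sigma_a$. Then $f$ is admissible, is homogeneous of degree $\beta^*$, and has leading monomial $z^\beta$.

Put $\eps_1:=2^{-t_{j_1}-w}$ and $\eps_a:=2^{t_{j_{a-1}}-t_{j_a}}$ for $a>1$. Let $S'$ be the set where $|\sigma_a|\le M\eps_a$ for all $a$. On $S'$ we have
\[
|f|\le C\prod_a\eps_a^{b_{j_a}}=C2^{-\Phi_\beta}.
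\]
The conditions that define $S'$ are independent. The $a$-th has probability $\Theta(\eps_a)$, and it has probability $O(\eps_a)$ as long as one variable of $Z_a$ is free. If the objects in $I$ fix all variables of $Z_a$, then $I$ contains all $j$ with $j_{a-1}<j\le j_a$. Since $t_j-t_{j-1}\le u$ and $t_k\le v$, we obtain
\[
\mu(S'_x)/\mu(S')\le C2^w\min\{n^{|I|},N\}\le C2^w\kappa_I
\qquad(x\in X^I).
\]
Formula~(\ref{spread}) gives $W_f(n,N,C2^{-\Phi_\beta})\ge c2^{-w}$. Scale $(u,v,w)$ by a factor that tends to infinity. Theorem~\ref{expo} then yields $\Psi(u,v,\Phi_\beta)\le w$, that is, $\Phi_f\ge\Phi_\beta$. Now apply Theorem~\ref{main}(c).
\qed
\end{proof}

\subsection{Further Examples}

\begin{example}
Let $f$ be the orientation determinant ($k=D+1$, degree $D$) or the in-sphere determinant ($k=D+2$, degree $D+2$), with $D\ge2$. We show that
\[
\Phi(u,v,w)=\min\{ku,v\}+w.
\]
Let one argument be the origin and the others uniform in a cube centered there. Devillers and Preparata~\cite{DP98,DP99} prove that $|f|\le\eps$ then has probability $O(\eps\log(2/\eps))$. By translation invariance, $W_f\le C\kappa_{[k]}\,\eps\log(2/\eps)$.

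Conversely, take $k$ generic points of a hyperplane or a sphere, respectively, in the interior of $X$. At this zero of $f$, the gradient with respect to each object is non-zero. Let $S'$ be the part of $S_\eps$ in a small fixed cube around it. Then $\mu(S')\ge c\eps$, and every section with a free object has measure $O(\eps)$. Formula~(\ref{spread}) gives $W_f\ge c\min\{1,\kappa_{[k]}\eps\}$. The two bounds determine $\Psi$ and hence $\Phi$.

For fixed $\delta$ and $N\le n^k$, Formula~(\ref{old}) is therefore asymptotically too large by the factor $D$ or $D+2$, respectively. For the orientation test, Theorems~\ref{main}(c) and~\ref{poly} give, uniformly in $\delta$,
\[
L^*=\min\{(D+1)u,v\}+w+D\log\Delta+O(E).
\]
\done
\end{example}

\begin{example}
Let $D=M=1$, $f=x_1^2-x_2^3$ and $v\le2u$. We show that
\[
\Phi(u,v,w)=v+w+\min\Bigl\{\frac{u+w}3,\frac{v+w}5\Bigr\}.
\]
For $|x_1|\ge2\sqrt\eps$, the section of $S_\eps$ over $x_1$ has measure $O(\eps|x_1|^{-4/3})$. Otherwise it has measure $O(\eps^{1/3})$. So $\mu(S_\eps)=O(\eps^{5/6})$, and the part with $|x_1|>r$ has measure $O(\eps r^{-1/3})$. We cover the rest by $B_{\{1\}}=[-r,r]$ and obtain
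\[
W_f\le C\min\{N\eps^{5/6},\;nr+N\eps r^{-1/3}\}.
\]
The choice $r=2^{-u-w}$ gives the upper bound on $\Phi$.

For the lower bound, put $r:=2^{-\min\{u+w,\,3(v+w)/5\}}$ and $\eps:=2^{-v-w}r^{1/3}$, so that $\eps\le r^2$. Let $S'$ be given by $r/2\le x_1\le3r/4$ and $|f|\le\eps/8$. It has measure $\Theta(\eps r^{-1/3})$. Its sections over $x_1$ and over $x_2$ have measure $O(\eps r^{-4/3})$ and $O(\eps/r)$. By Formula~(\ref{spread}), $W_f\ge c\min\{N\eps r^{-1/3},nr\}\ge c2^{-w}$, as required.

For $N=n^2$ and fixed $p$ and $\delta$, the precision is thus $\frac73\log n+O(\log\log n)$. Adding up the worst-case failure probabilities of single instances gives the larger leading term $\Phi(0,0,2u)=\frac{12}5\log n$.
\done
\end{example}

\section{Perturbation Policy}\label{sec-policy}

Theorem~\ref{main}(b) shows that independent repetitions cannot make up for a precision that is clearly too small. We therefore consider \emph{local redrawing}. After a failure, only the objects of the failed instance are perturbed anew around their original positions, and the guarded algorithm is run again. This is the resampling rule of Moser and Tardos~\cite{MT10}, which Boissonnat et al.~\cite{BDG15} used to perturb points for Delaunay triangulations. Covers give a short analysis for all admissible predicates.

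\begin{theorem}[local redrawing]\label{local}
Under the assumptions of Theorem~\ref{main}, let $R$ be an integer with $1\le R\le n$, and put $u':=u-\frac1k\log R$. If
\[
L\ge\Phi(u',ku',w)+C(E+\log\Delta),
\]
then for every input and every guarded algorithm with predicates in $\FF$, one of the first $R$ runs with local redrawing succeeds with probability at least $p$.
\end{theorem}
\begin{proof}
Put $n':=2^{u'}=nR^{-1/k}$. For each $f$, choose a cover $(B_{f,I})$ of $S_{c_22^{-L}}$ of cost at most $2W_f(n',n'^k,c_22^{-L})$. Let $V:=\sum_{f,I}n'^{|I|}\mu(B_{f,I})$ be the total cost.

List the smoothed objects that are drawn for the first $R$ runs in the order of drawing. Pad the list to length $(k+1)n$ with independent uniform points. Given its predecessors, each entry has density at most $(2\Delta)^D$ with respect to $\mu$. So any $j\le k$ distinct entries have joint density at most $(2\Delta)^{Dk}$.

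A \emph{witness} consists of $f$, $I$ and a tuple of distinct entries that lies in $B_{f,I}$. Since $n^{|I|}\le Rn'^{|I|}$, the expected number of witnesses is at most $C\Delta^{Dk}RV$. Every failed run exhibits a witness, and the entries of that witness are never used again. So $R$ failures require $R$ different witnesses. By Markov's inequality, this has probability at most $C\Delta^{Dk}V$. Formula~(\ref{upper}) holds for real parameters, and shows that this is at most $2^{-w}$.
\qed
\end{proof}

Fix $p$ and $\delta$, and allow all instances. The optimal precision for independent runs is $(a+o(1))\log n$ with $a:=\Phi(1,k,0)$. Here $a>0$, because $W_f(n,n^k,\eps)\ge cn\eps^m$. With $R=n$, local redrawing succeeds at precision $((1-\frac1k)a+o(1))\log n$. At that precision, by Theorem~\ref{main}(b), an independent run succeeds in the worst case with probability at most $\exp(-n^c)$ for large $n$.

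\section{Appendix: List of Identifiers}

\noindent
\begin{tabular}{@{}p{.17\columnwidth}p{.68\columnwidth}r@{}}
$X$, $D$, $M$ & the object domain $X=[-M,M]^D$ & Sect.~\ref{sec-model}\\
$\delta$, $\Delta$, $\tau$ & perturbation parameter, $M/\delta$, grid unit & Sect.~\ref{sec-model}\\
$k$, $m$ & arity of $f$ and its number $Dk$ of scalar variables & Sect.~\ref{sec-model}\\
$S_\eps$ & the set where $|f|\le\eps$ & Sect.~\ref{sec-model}\\
$n$, $N$ & number of objects, size of the catalogue & Sect.~\ref{sec-def}\\
$F$, $L^*$ & worst-case failure probability, optimal precision & Sect.~\ref{sec-def}\\
$\kappa_I$, $W_f$ & weights and cover cost & Sect.~\ref{sec-def}\\
$\mu^-$ & semialgebraic substitute for the volume $\mu$ & Sect.~\ref{sec-func}\\
$\omega$, $\Psi$ & logarithmic cover cost and its exponent & Sect.~\ref{sec-func}\\
$u$, $v$, $w$, $E$ & $\log n$, $\log N$, $\log\frac1{1-p}$, $\log(2+u+w)$ & Sect.~\ref{sec-algo}\\
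$\Phi$, $\Phi_\beta$ & leading term of $L^*$, its bound for polynomials & Sect.~\ref{sec-algo}
\end{tabular}

\end{document}
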